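# The limit of preconditioning Landweber iteration in Hilbert scales for weighted integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Egger and Neubauer showed that Landweber iteration can be preconditioned by $L^{-2s}$, $-a/2\le s\le0$, under the one-sided condition $\|Tx\|\le \overline m\|x\|_{-a}$, provided the solution satisfies a source condition depending on the preconditioned operator. We determine how far one can go without this source condition for the operators suggested by their first example: the Dirichlet Green's operator of $-d^2/dt^2$ on $(0,1)$, multiplied by a weight with $0<w\le1$ a.e. Here $a=2$, and the limit is $s=-1/4$. For $-1/4<s\le0$ and exact data, the iteration converges in $L^2$ for every weight and every solution, with stability constants independent of the weight. For $-1\le s\le-1/4$ and every nonzero initial error in $\mathcal X_4$, there is a smooth weight for which the norms of the iterates tend to infinity, so that no stopping rule gives a regularization method. For power weights and every $s\in[-1,0)$, we also show that the discrepancy principle can fail below an explicit smoothness index.

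## 1 Introduction

We consider linear ill-posed equations
$$Tx=y \tag{1.1}$$
in $\mathcal X=L^2(0,1)$, with solution $x^\dagger$ and data satisfying $\|y^\delta-y\|\le\delta$. Let $L$ be the positive square root of $-d^2/dt^2$ with Dirichlet boundary conditions. It generates a Hilbert scale $(\mathcal X_r)$ with norms $\|x\|_r=\|L^rx\|$. Landweber iteration in this scale is
$$x_{k+1}^\delta=x_k^\delta+L^{-2s}T^*(y^\delta-Tx_k^\delta),\qquad x_0^\delta=x_0 . \tag{1.2}$$
For exact data we write $x_k$. The discrepancy principle, with a fixed $\tau>2$, selects the first index $k_*$ for which
$$\|y^\delta-Tx^\delta_{k_*}\|<\tau\delta . \tag{1.3}$$

Egger and Neubauer [5] combined two ideas. They took $s<0$, which reduces the number of iterations, and they kept only the upper half of the classical condition $\|Tx\|\sim\|x\|_{-a}$. For $-a/2\le s\le0$ they obtained the error bound $O(\delta^{u/(a+u)})$ after $O(\delta^{-2(a+s)/(a+u)})$ steps, assuming that
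$$x^\dagger-x_0\in\mathcal X^s_u:=L^{-s}\mathcal R\big((B^*B)^{\frac{u-s}{2(a+s)}}\big),\qquad B=TL^{-s},\quad u>0. \tag{1.4}$$
Egger extended the approach to semiiterative methods and conjugate gradients [3, 4]; see also [9] and the discussion in [8].

Ordinary Landweber iteration needs a source condition only for rates: with exact data it converges for every solution of an injective problem. For $s<0$, the same argument gives convergence only in the weaker norm of $\mathcal X_s$. This raises the question of how much preconditioning is compatible with convergence in $\mathcal X$ when only the one-sided condition is known.

We answer it for the operators
$$(Tx)(t)=w(t)(L^{-2}x)(t)=w(t)\int_0^1\big(\min(t,t')-tt'\big)x(t')\,dt',\qquad 0<w\le 1\ \text{a.e.} \tag{1.5}$$
The choice $w(t)=t^{1/2}$ is Example 4.1 of [5]. Every operator (1.5) satisfies the operator assumptions of [5] with $a=2$, so that theory admits $-1\le s\le0$. We prove the following.

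* For $-1/4<s\le0$, the iteration with a suitable a priori stopping rule is a regularization method for every weight (Theorem 2.3). No source condition, lower bound for $T$, or regularity of $w$ is required.
* For $-1\le s\le-1/4$ and every nonzero $x^\dagger-x_0\in\mathcal X_4$, there is a $C^\infty$ weight with a single zero for which $\|x_k\|\to\infty$ (Theorem 3.1).
* For $w(t)=t^\gamma$ with $\gamma>0$, $-1\le s<0$ and $0\le u<\gamma|s|/(2+s)$, the rule (1.3) gives unbounded errors for some $x^\dagger-x_0\in\mathcal X_u$ (Theorem 4.1). For the example of [5] and $-1<s<0$, this bound on $u$ cannot be increased.

To our knowledge these results are new. The first rests on an estimate for a fractional Schrödinger operator that is uniform over all nonnegative potentials. Related maximal estimates are known under reverse Hölder conditions on the potential [12]. For kernel interpolation, estimates beyond the energy norm are obtained from Bernstein inequalities in [7]. Our main tool is a pointwise inequality for fractional Laplacians of order between $7/2$ and $4$ (Lemma A.1). It is modelled on Miranda's auxiliary function for biharmonic functions [10], and is related to the Córdoba–Córdoba inequality [1] and to Eilertsen's work on weighted positivity [13]. The choice of length scales adapted to the potential follows an idea of Fefferman and Phong [6].

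Sections 2 and 3 treat the two sides of the threshold, and Section 4 treats power weights. The uniform estimate is proved in the appendix.

## 2 Convergence for $s>-1/4$

The following conditions are in force throughout.

**Assumption 2.1**

(W1) *$T$ is given by (1.5) with a measurable weight satisfying $0<w\le1$ a.e.*

(W2) *$-1\le s\le0$, $\;x_0,x^\dagger\in\mathcal X$, and $y=Tx^\dagger$.*

In particular, $\|Tx\|\le\|x\|_{-2}$ and $T$ is injective on $\mathcal X_{-2}$. We set
$$\sigma=-s,\qquad m=2-\sigma,\qquad \Lambda=L^{2m},$$
$$B=wL^{-m},\qquad R=I-BB^*,\qquad M=L^{-2s}T^*T=L^2\Lambda^{-1}w^2L^{-2}.$$
Then $\|B\|^2\le\pi^{-2}$ and $\|M\|\le\pi^{-2}$. Elements of $\mathcal X_r$ are identified with their odd $2$-periodic extensions. Under this identification $L^r$ is the Fourier multiplier $|D|^r$, and we also write $\Lambda$ for $|D|^{2m}$ on $\mathbb R$.

Induction and spectral theory give
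$$x^\dagger-x_k=(I-M)^k(x^\dagger-x_0),\qquad y^\delta-Tx^\delta_k=R^k(y^\delta-Tx_0),\qquad \|R^kB\|\le(k+1)^{-1/2}. \tag{2.1}$$
Moreover, $x_k^\delta-x_k=L^\sigma B^*\sum_{j<k}R^j(y^\delta-y)$ has norm at most $\sqrt k\,\delta$ in $\mathcal X_{-\sigma}$ and at most $k\delta$ in $\mathcal X_{m-\sigma}$. Interpolation recovers the data error bound of [5],
$$\|x_k^\delta-x_k\|\le\delta k^{1/m}. \tag{2.2}$$

It remains to control the powers of $I-M$, which need not be selfadjoint in $\mathcal X$.

**Proposition 2.2** *Let $-1/4<s<0$. There is a constant $C$, depending only on $s$, such that in the complexification of $\mathcal X$*
$$\|(I+\lambda M)^{-1}\|\le C\qquad\text{whenever }\operatorname{Re}\lambda\ge0 .$$

The proof is given in the appendix.

**Theorem 2.3** *Let Assumption 2.1 hold with $-1/4<s\le0$. Then*
$$\|(I-M)^k\|+k\|M(I-M)^k\|\le C\qquad(k\ge0), \tag{2.3}$$
*where $C$ depends only on $s$. For every $x^\dagger\in\mathcal X$ we have $x_k\to x^\dagger$ in $\mathcal X$. If $k(\delta)\to\infty$ and $\delta^{2+s}k(\delta)\to0$ as $\delta\to0$, then also $x^\delta_{k(\delta)}\to x^\dagger$.*

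**Proof** For $s=0$, (2.3) follows from the spectral theorem. For $s<0$ we use the standard contour argument for Ritt's resolvent condition (cf. [11]) and keep track of the constants.

By Proposition 2.2 and a Neumann series, there is $\vartheta\in(0,\pi/2)$, depending only on $s$, such that
$$\|(\lambda-M)^{-1}\|\le C/|\lambda|\qquad\text{for } |\arg\lambda|\ge\vartheta .$$
In $\mathcal X_s$, the operator $M$ is selfadjoint with spectrum in $[0,1/9]$. Also $\|Mx\|\le\|x\|_s\le\|x\|$. The identity $(\lambda-M)^{-1}=\lambda^{-1}(I+M(\lambda-M)^{-1})$ therefore gives
$$\|(\lambda-M)^{-1}\|\le|\lambda|^{-1}\big(1+\operatorname{dist}(\lambda,[0,1/9])^{-1}\big).$$

Take the quadrilateral with vertices $0$, $e^{-i\vartheta}\cos\vartheta$, $1$, $e^{i\vartheta}\cos\vartheta$. Replace its corner at $0$ by an arc of radius $(\cos\vartheta)/(2k)$ passing to the left of the origin. On this contour the resolvent is bounded by $C/|\lambda|$. On the two edges near $0$ we have $|1-\lambda|\le\exp(-\frac12|\lambda|\cos\vartheta)$, and on the other two $|1-\lambda|\le\sin\vartheta$. Cauchy's formula for $(1-\lambda)^k$ and $\lambda(1-\lambda)^k$ now yields (2.3).

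Since $w>0$ a.e., $M^*$ is injective, so $\mathcal R(M)$ is dense. By (2.3), $(I-M)^k\to0$ pointwise on $\mathcal R(M)$, and hence on $\mathcal X$. The last assertion follows from (2.2). ∎

## 3 Divergence for $s\le-1/4$

Beyond the range of Theorem 2.3, even an initial error such as $\sin\pi t$ can lead to divergence.

**Theorem 3.1** *Let $-1\le s\le-1/4$ and $0\ne x^\dagger-x_0\in\mathcal X_4$. There is a weight $w\in C^\infty[0,1]$, with $0\le w\le1$ and exactly one zero, such that the iterates for exact data satisfy*
$$\lim_{k\to\infty}\|x_k-x^\dagger\|=\infty,\qquad \inf_{k\ge0}\|x_k-x^\dagger\|>0 .$$

The construction forces $L^{-2}(x^\dagger-x_k)$ almost to vanish on a very short interval, surrounded by a region where the weight is too small to have acted yet. Correcting the slope on that interval requires a source close to a dipole. The next lemma shows that this is incompatible with a bound in $H^2$.

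**Lemma 3.2** *Let $1\le m\le7/4$. There is $\eta>0$, depending only on $m$, with the following property. Let $J$ be a bounded open interval with midpoint $t_0$, and let $e\in H^2(\mathbb R)$ vanish outside $J$. If $\Lambda e=f$ in $J\setminus\{t_0\}$, where $f\in C^1(J)$ and $|f'-1|\le\eta$, then $e'(t_0)\ne0$.*

**Proof** By scaling and taking odd parts, we may assume that $J=(-1,1)$ and that $e$ and $f$ are odd. Then $|f(t)-t|\le\eta$.

In $J$, the distribution $\Lambda e-f$ is odd and supported at $0$, so it is a combination of odd derivatives of the Dirac measure. No nonzero such combination belongs to $H^{-3/2}_{\rm loc}$, whereas $\Lambda e\in H^{2-2m}\subset H^{-3/2}$. Hence $\Lambda e=f$ in all of $J$.

The function $e_*(t)=t(1-t^2)_+^m/\Gamma(2m+2)$ belongs to $H^m(\mathbb R)$ and satisfies $\Lambda e_*=t$ in $J$; see [2]. Thus $v=e-e_*$ is supported in $\overline J$ and $|\Lambda v|\le\eta$ in $J$. Since $v$ is an $H^m$-limit of functions in $C_c^\infty(J)$, we may test with $v$. Poincaré's inequality gives $\|v\|_{H^m}\le C\eta$, and interior elliptic regularity gives $\|v\|_{H^{2m}(-1/2,1/2)}\le C\eta$. As $2m\ge2$, it follows that $|v'(0)|\le C\eta$. For small $\eta$ this is less than $e_*'(0)$. ∎

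**Proof of Theorem 3.1** Put $e_k=L^{-2}(x^\dagger-x_k)$, $g=\Lambda e_0$ and $E=\|x^\dagger-x_0\|_s$. For any weight, (1.2) and (2.1) give
$$\|we_k\|\le E(k+1)^{-1/2},\qquad g-\Lambda e_k=w^2\sum_{i<k}e_i . \tag{3.1}$$
The function $g\in\mathcal X_2\subset C^1$ is nonzero and vanishes at $0$. After multiplying the initial error by a constant, we may assume that $g'(t_*)=1$ for some $t_*\in(0,1)$. Choose $h>0$ such that $|g'-1|\le\eta/2$ on $(t_*,t_*+2h)\subset(0,1)$.

For $j\ge1$, let $J_j$ be the open interval with midpoint $t_j=t_*+2^{-j}h$ and radius $2^{-7j}\ell$, where $0<\ell\le h$ is fixed in Step 1. The concentric intervals $2J_j$ of double length are disjoint, and $J_j$ has distance at least $2^{-j-2}h$ from every other $J_i$. For $n\ge2$ let
$$K_n=[0,1]\setminus\bigcup_{j\ge n-1}J_j .$$

*Step 1. If $\ell$ is small enough, then for no $n\ge2$ is there an $e\in\mathcal X_2$ with*
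$$\|e\|_2\le n,\qquad e=0\text{ on }K_n,\qquad e'(t_n)=0,\qquad\Lambda e=g\text{ in }J_n\setminus\{t_n\}.$$

Suppose there is one. Then $\hat e=e\mathbf 1_{J_n}$ belongs to $H^2(\mathbb R)$. The remainder $e-\hat e$ of the periodic extension is bounded by $Cn$. It vanishes outside the intervals $J_j$ with $j\ge n-1$, $j\ne n$, and the reflected and translated copies of all $J_j$ with $j\ge n-1$.

Away from the diagonal, the kernel of $\Lambda$ is a multiple of $|t-t'|^{-1-2m}$ (zero if $m=1$). Therefore, on $J_n$,
$$|(\Lambda(e-\hat e))'|\le Cn\ell\sum_{j\ge n-1}2^{-7j}2^{(2+2m)j}\le C'\ell ,$$
with $C'$ independent of $n$ and $\ell$. If $C'\ell\le\eta/2$, Lemma 3.2 applies to $\hat e$ and gives $e'(t_n)\neq0$, a contradiction.

*Step 2. For each $n\ge2$ there is a nondegenerate closed interval $I_n\subset J_n$ with midpoint $t_n$ such that no $e\in\mathcal X_2$ satisfies*
$$\|e\|_2\le n,\qquad e=0\text{ on }K_n\cup I_n,\qquad\Lambda e=g\text{ in }O_n:=J_n\setminus I_n. \tag{3.2}$$

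Otherwise, let $I_n$ shrink to $\{t_n\}$. A subsequence of the corresponding functions converges weakly in $\mathcal X_2$, and hence in $C^1$. Its limit contradicts Step 1. We also put $O_1=J_1$.

*Step 3. Construction of the weight.* Take a smooth function $0\le w_0\le1/2$ whose zero set is the closed set $\{t_*\}\cup\bigcup_j\overline{O_j}$. Take $b_j\in C_c^\infty(2J_j)$ with $0\le b_j\le1$ and $b_j=1$ on $J_j$. We set
$$w=w_0+\sum_{j\ge1}a_jb_j,\qquad 0<a_j\le2^{-j}/\|b_j\|_{C^j}.$$
Every such $w$ is smooth, is at most $1$, vanishes only at $t_*$, and equals $a_n$ on $O_n$.

The function $p_n=w_0+\sum_{j\le n-2}a_jb_j\le w$ is positive a.e. on $K_n\cup I_n$. By weak compactness and Step 2, there is $\varepsilon_n>0$ such that no $e$ satisfies
$$\|e\|_2\le n,\qquad\|p_ne\|\le\varepsilon_n,\qquad\|g-\Lambda e\|_{L^2(O_n)}\le\varepsilon_n . \tag{3.3}$$
Choose strictly increasing integers $k_n$ with $Ek_n^{-1/2}\le\varepsilon_n$. Both $\varepsilon_n$ and $k_n$ depend only on $a_1,\dots,a_{n-2}$. We can therefore choose the $a_n$ successively so that, in addition,
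$$a_nk_{n+1}E\le\varepsilon_n\qquad(n\ge2).$$

For $k_n\le k\le k_{n+1}$, (3.1) shows that $e_k$ satisfies the last two inequalities in (3.3). Consequently $\|x^\dagger-x_k\|=\|e_k\|_2>n$, which proves divergence. Finally, $I-M$ is injective, so no iterate equals $x^\dagger$, and the infimum is positive. ∎

Exact data are admissible for every noise level. Theorems 2.3 and 3.1 thus give the following.

**Corollary 3.3** *Let $-1\le s\le0$. The iteration (1.2) can be made a convergent regularization method in $\mathcal X$ for every operator (1.5) if and only if $s>-1/4$. This holds even if the stopping rule may depend on $w$, $\delta$ and $y^\delta$.*

**Remark 3.4** The exponent in the iteration bound of [5] is proportional to $a+s$, so the choice $s=-a/2$ halves it. For the class (1.5), the values of $s$ that preserve convergence for all weights and solutions multiply it by a factor larger than $7/8$. Outside that range, (1.4) cannot be replaced by $x^\dagger-x_0\in\mathcal X_u$, however large $u$ is.

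## 4 Examples with power weights

Theorem 2.3 uses an a priori stopping rule. We now show that it does not extend to the discrepancy principle for any negative $s$.

**Theorem 4.1** *Let $w(t)=t^\gamma$ with $\gamma>0$, let $-1\le s<0$, and let $0\le u<\gamma|s|/(2+s)$. There are $x^\dagger\in x_0+\mathcal X_u$, noise levels $\delta_n\to0$ and admissible data $y^{\delta_n}$ such that the iterates selected by (1.3) satisfy $\|x^{\delta_n}_{k_*}-x^\dagger\|\to\infty$.*

**Proof** Fix $0\ne\zeta\in C_c^\infty(1,2)$. Below, $h$ is small and the constants do not depend on it.

*Step 1. A slowly decreasing residual.* Define $z$ by $w^2L^{-2}z=\zeta''(\cdot/h)$. Scaling, together with interpolation for fractional norms, gives
$$\|z\|_u\le Ch^{-3/2-2\gamma-u},\qquad\|Tz\|=ch^{1/2-\gamma},\qquad\|B^*Tz\|=h^2\|\zeta(\cdot/h)\|_{2-m}\le Ch^{m+1/2}.$$
By Bernoulli's inequality, $\|R^kTz\|^2\ge\|Tz\|^2-2k\|B^*Tz\|^2$. With $k=\lfloor c'h^{-2(m+\gamma)}\rfloor$ and $c'$ small, we obtain
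$$k^{1/m}\|R^kTz\|/\|z\|_u\ge ch^{u-\gamma\sigma/m}\to\infty\qquad(h\to0).$$
The uniform boundedness principle provides $x^\dagger-x_0\in\mathcal X_u$ such that $k^{1/m}\rho_k$ is unbounded, where $\rho_k=\|R^k(y-Tx_0)\|$.

Since $\rho_k$ decreases to $0$, the sequence $k^{1/m}\rho_k$ is also unbounded along the powers of two. Selecting its record values there gives a sequence of indices $j\to\infty$ with
$$\rho_j\le2\rho_{2j},\qquad j^{1/m}\rho_{2j}\to\infty .$$
For these $j$ put $\delta=\rho_{2j}/(\tau+1)$. For any admissible data the residual is at least $\rho_k-\delta$, so $k_*>2j$. The index $k_*$ is finite because $\mathcal R(B)$ is dense.

*Step 2. Choice of the noise.* Let $\zeta_h(t)=\zeta((t-\frac12)/h)$, and now set
$$z=L^2\zeta_h,\qquad \xi=Tz,\qquad v=w^{-1}L^2z,\qquad y^\delta=y+\delta\xi/\|\xi\| .$$
Then $T^*v=z$, $\|\xi\|\sim h^{1/2}$ and $\|z\|\sim h^{-3/2}$. Since $v=BL^m(v/w)$, (2.1) gives $\|R^jv\|\le Cj^{-1/2}h^{-7/2-m}$. For $k\ge2j$ it follows that
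$$\langle x_k^\delta-x^\dagger,z\rangle=\delta\frac{\|z\|^2}{\|\xi\|}-\langle R^{k-j}(y^\delta-Tx_0),R^jv\rangle\ge\delta h^{-7/2}\big(c-Cj^{-1/2}h^{-m}\big),$$
where we used $\|R^{k-j}(y^\delta-Tx_0)\|\le\rho_j+\delta\le(2\tau+3)\delta$. Take $h=Kj^{-1/(2m)}$ with a large constant $K$. Then
$$\|x_{k_*}^\delta-x^\dagger\|\ge c\delta h^{-2}\ge c'j^{1/m}\rho_{2j}\to\infty .\qquad∎$$

**Example 4.2** Let $w(t)=t^{1/2}$ and $-1<s<0$. In [5, Example 4.1 and Proposition 3.2] it is shown that $\|Tx\|\ge\underline m\|x\|_{-5/2}$, and hence that
$$\mathcal X_u\subset\mathcal X_r^s\qquad\text{for}\quad u=s+(r-s)\frac{5/2+s}{2+s},\quad s\le r\le2+2s .$$
The rate quoted with (1.4) holds for the discrepancy principle [5, Theorem 2.6]. It gives convergence for all initial errors in $\mathcal X_u$ when $u>|s|/(4+2s)$. By Theorem 4.1 this fails when $0\le u<|s|/(4+2s)$. We do not decide the case of equality. For $-1/4<s<0$, a priori stopping succeeds even for $u=0$, by Theorem 2.3.

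## Appendix

We prove Proposition 2.2. Here $x$ and $y$ denote points of $\mathbb R$, and functions are complex valued. Let $0<\sigma<1/4$ and
$$\mu=m-1\in(\tfrac34,1),\qquad\kappa=m-\tfrac32=\tfrac12-\sigma>\sigma .$$
Constants in $\lesssim$ depend only on $\sigma$ and on the parameter $\beta$ of Lemma A.3. Norms, and integrals without limits, are taken over one period. In a periodic family, functions are summed over the whole family and numbers over one period.

Fix a smooth, even, $2$-periodic $V\ge0$ and a number $z$ with $|z|=1$ and $\operatorname{Re}z\ge0$. For odd $e$,
$$|\langle(\Lambda+zV)e,e\rangle|\ge2^{-1/2}\mathcal E(e),\qquad\mathcal E(e):=\|e\|_m^2+\int V|e|^2 . \tag{A.1}$$
Hence $\Lambda+zV$ is invertible on odd functions, and its inverse preserves smoothness. Our aim is the estimate
$$\|(\Lambda+zV)^{-1}\Lambda\varphi\|_{m-\sigma}\lesssim\|\varphi\|_{m-\sigma}. \tag{A.2}$$

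We have $\Lambda e=-Ae''$, where
$$Af(x)=|D|^{2\mu}f(x)=c_\mu\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{f(x)-f(x+t)}{|t|^{1+2\mu}}\,dt,\qquad c_\mu>0.$$
For a smooth periodic $e$ define
$$\Phi=\mu|e'|^2-\operatorname{Re}(\bar ee'')=(1+\mu)|e'|^2-\tfrac12(|e|^2)'',\qquad G(x)=\int_{\mathbb R}\frac{|e'(x+t)-e'(x)|^2}{|t|^{1+2\mu}}\,dt .$$
Then $\int G=2c_\mu^{-1}\|e\|_m^2$. We shall twice use Hardy's inequality: for $p>0$ and $f(0)=0$,
$$\int_0^\infty|f|^2t^{-p-2}dt\le\frac4{(p+1)^2}\int_0^\infty|f'|^2t^{-p}dt. \tag{A.3}$$

**Lemma A.1** *Every smooth periodic function $e$ satisfies the pointwise inequality*
$$A\Phi+c_\mu\frac{\mu^2}{1+\mu}\,G\le\operatorname{Re}(\bar e\Lambda e).$$

**Proof** It suffices to consider $x=0$. Put $g(t)=e(t)-e(0)-te'(0)$. The quantity $\operatorname{Re}(\bar e\Lambda e)(0)-A\Phi(0)$ is the principal value integral, against $c_\mu|t|^{-1-2\mu}dt$, of
$$\mu\big(|e'|^2-|e'(0)|^2\big)-\operatorname{Re}\big(\overline{(e-e(0))}\,e''\big)=(1+\mu)|g'|^2-\tfrac12(|g|^2)''+\operatorname{Re}\big(\overline{e'(0)}\,(2\mu g'-tg'')\big).$$
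The last term contributes nothing. Indeed,
$$(2\mu g'-tg'')|t|^{-1-2\mu}=-\big(t|t|^{-1-2\mu}g'\big)',$$
and its integral over $|t|>\epsilon$ is $\epsilon^{-2\mu}(g'(\epsilon)+g'(-\epsilon))=O(\epsilon^{2-2\mu})$.

We have $g=O(t^2)$ at $0$, and $g=O(|t|)$, $g'=O(1)$ at infinity. Two integrations by parts therefore turn the remaining integral into $c_\mu$ times
$$(1+\mu)\int_{\mathbb R}|g'|^2|t|^{-1-2\mu}dt-(1+\mu)(1+2\mu)\int_{\mathbb R}|g|^2|t|^{-3-2\mu}dt .$$
By (A.3) with $p=1+2\mu$, this is at least $\big(1+\mu-\frac{1+2\mu}{1+\mu}\big)G(0)=\frac{\mu^2}{1+\mu}G(0)$. ∎

Let $Q$ be a dyadic interval of level $j\ge0$, that is, of length $r=2^{-j}$. We write $\lambda Q$ for its concentric dilates. We call $Q$ *rigid* if $j\le1$ or if
$$\int_{4Q}V(x)|x-c|^2dx\ge r^{-2\kappa}\qquad\text{for all }c\in\mathbb R. \tag{A.4}$$
Let $Y_j$ be the set of midpoints of rigid intervals of level $j$. It is periodic and symmetric about $0$. On rigid intervals, the energy controls both values and slopes.

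**Lemma A.2** *For smooth, odd, $2$-periodic $e$ and $r=2^{-j}$,*
$$\sum_{y\in Y_j}\big(r^{-2}|e(y)|^2+|e'(y)|^2\big)\lesssim r^{2\kappa}\mathcal E(e).$$

**Proof** For $j\le1$ this is Sobolev's embedding. Otherwise, rescale $4Q$ to $[-2,2]$, replacing $V$ by $r^{2m}V(y+r\,\cdot)$. Then $\int_{-2}^2V|x-c|^2\ge1$ for all $c$, and in particular $\int_{-2}^2V\ge1/4$.

Let $c$ minimize $|e|$ on $[-2,2]$. Then $|e(c)|^2\le4\int_{-2}^2V|e|^2$. Since $\mu>1/2$, the oscillation $\omega$ of $e'$ on $[-2,2]$ satisfies $\omega^2\lesssim\int_{-2}^2G$. Either $|e'(c)|\le2\omega$, or
$$2|e(x)|\ge|e(x)-e(c)|\ge\tfrac12|e'(c)||x-c|\qquad(|x|\le2),$$
in which case $|e'(c)|^2\le16\int_{-2}^2V|e|^2$. Thus $|e(0)|^2+|e'(0)|^2\lesssim\int_{-2}^2(G+V|e|^2)$. Scale back and sum, using the bounded overlap of the intervals $4Q$. ∎

The next lemma bounds the response to sources at a single scale. Write $[f]_r=\max_{0\le i\le4}r^i\|f^{(i)}\|_\infty$.

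**Lemma A.3** *Let $0<\beta<\kappa$, $r=2^{-j}$ and $Y_j\neq\emptyset$. Let $\psi=\sum_{y\in Y_j}\psi_y$ and $\theta$ be smooth, odd and $2$-periodic. Assume that $(\psi_y)$ is a periodic family of smooth functions, that $\psi_y$ is supported in $[y-2r,y+2r]$, and that $\theta$ is supported within distance $2r$ of $Y_j$. Put*
$$N^2=r^{1-2m}\sum_{y\in Y_j}[\psi_y]_r^2+\int V|\theta|^2 .$$
*Then $v=(\Lambda+zV)^{-1}zV(\psi+\theta)$ satisfies $\|v\|_{m-\beta}\lesssim r^\beta N$.*

**Proof** By scaling we may take $r=1$. The period is then $2^{j+1}$, and the points of $Y=Y_j$ are at least $1$ apart. Let
$$d(x)=\operatorname{dist}(x,Y),\qquad p=2\mu-2\beta\in(1,2).$$
Since $\|\psi\|_{H^2}\lesssim N$, it suffices to estimate $e=\psi-v$, which solves $(\Lambda+zV)e=\Lambda\psi-zV\theta$.

*Step 1. Energy bounds.* By (A.1), $\mathcal E(e)\lesssim N^2$. Sobolev's embedding gives $\sum_y|e'(y+t)-e'(y+t')|^2\lesssim\int G$ for $|t-t'|\le1$. Starting from Lemma A.2, proceeding in unit steps and then integrating, we obtain
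$$\Big(\sum_{y\in Y}|e(y+t)|^2+|e'(y+t)|^2\Big)^{1/2}\lesssim(1+|t|)^2N . \tag{A.5}$$
As $\operatorname{Re}z\ge0$, we have $\operatorname{Re}(\bar e\Lambda e)\le S:=|e||\Lambda\psi|+V|e||\theta|$. Moreover, $|\Lambda\psi_y(y+t)|\lesssim[\psi_y]_1(1+|t|)^{-1-2m}$. By (A.5) and the Cauchy–Schwarz inequality,
$$\int(1+d)^{2\beta}S\lesssim N^2\int_{\mathbb R}(1+|t|)^{2\beta+1-2m}dt+N^2\lesssim N^2 . \tag{A.6}$$

Write $f^\sharp(x)=\int_0^1f(x+t)\,dt$ and $\Psi=\Phi^\sharp$. Shifts of length at most $1$ change $1+d$ by at most a factor $2$. Lemma A.1 gives, with some $c>0$,
$$A\Psi+cG^\sharp\le S^\sharp . \tag{A.7}$$
By the second formula for $\Phi$,
$$|\Psi(x)|\lesssim(|e'|^2)^\sharp(x)+|ee'|(x)+|ee'|(x+1).$$
Hence (A.5) yields, for each fixed $K$,
$$\int_{\{d\le K\}}|\Psi|\le C_KN^2 . \tag{A.8}$$

*Step 2. The positive part of $\Psi$.* Let $q(x)=(1+x^2)^\beta$. As $|x|\to\infty$, scaling and dominated convergence show that $c_\mu^{-1}|x|^pAq(x)$ tends to
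$$\mathrm{p.v.}\!\int_{\mathbb R}\frac{1-|t|^{2\beta}}{|1-t|^{1+2\mu}}\,dt=\int_{-1}^1\frac{(1-|t|^{2\beta})(1-|t|^{2\kappa-2\beta})}{|1-t|^{1+2\mu}}\,dt>0 .$$
The equality follows by substituting $1/t$ for $t$ on $|t|>1$. Consequently, for suitable positive constants,
$$Aq(x)\ge c(1+|x|)^{-p}-C\mathbf 1_{\{|x|\le K\}} .$$

Let $A_\epsilon$ be $A$ with the integral restricted to $|t|>\epsilon$. The function $\rho=q(d)$ is the minimum of the translates $q(\cdot-y)$, $y\in Y$, so $A_\epsilon\rho\ge(A_\epsilon q)(d)$. Also $A_\epsilon\Psi_+\le\mathbf 1_{\{\Psi>0\}}A_\epsilon\Psi$. Since $A_\epsilon$ is symmetric,
$$\int\Psi_+\,(A_\epsilon q)(d)\le\int\rho\,A_\epsilon\Psi_+\le\int_{\{\Psi>0\}}\rho\,A_\epsilon\Psi .$$
Letting $\epsilon\to0$ and using (A.6)–(A.8), we find
$$\int\Psi_+(1+d)^{-p}\lesssim N^2 . \tag{A.9}$$

*Step 3. The negative part of $\Psi$.* For smooth $f$ on any interval $[0,\ell]$,
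$$\int_0^\ell\frac{(1+\mu)|f'|^2-\frac12(|f|^2)''}{(1+x)^{p}}\,dx\ge\frac14\int_0^\ell\frac{|f'|^2}{(1+x)^p}\,dx-C\sum_{x\in\{0,\ell\}}\big(|f(x)|^2+|f'(x)|^2\big).$$
To see this, integrate by parts twice. Apart from boundary terms, this produces the term $-\frac{p(p+1)}2\int_0^\ell|f|^2(1+x)^{-p-2}dx$. Apply (A.3) to $f-f(0)$ in the variable $1+x$. Since $2p/(p+1)<4/3$, the modulus of that term is at most $\frac32\int_0^\ell|f'|^2(1+x)^{-p}dx+C|f(0)|^2$. Finally, $1+\mu>7/4$.

Apply this inequality and its mirror image to $e(\cdot+t)$ on each interval $(y,y')$ between consecutive points of $Y$. Sum over these intervals and average over $t\in[0,1]$. The boundary terms are bounded by (A.5). The resulting weight $(1+x-y)^{-p}+(1+y'-x)^{-p}$ lies between $(1+d)^{-p}$ and $2(1+d)^{-p}$. Together with (A.9), this gives
$$\int\big(|\Psi|+|e'|^2\big)(1+d)^{-p}\lesssim N^2 . \tag{A.10}$$

*Step 4. A weighted bound for $G$.* Take $0\le\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(0)>0$, and set
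$$\tilde\rho(x)=\int_{\mathbb R}(1+d(t))^{2\beta-1}\chi\Big(\frac{x-t}{1+d(t)}\Big)dt .$$
Since $d$ is $1$-Lipschitz, $\tilde\rho\sim(1+d)^{2\beta}$ and $|\tilde\rho''|\lesssim(1+d)^{2\beta-2}$. Splitting the integral for $A\tilde\rho(x)$ at $|t|=(1+d(x))/2$ shows that $|A\tilde\rho|\lesssim(1+d)^{-p}$. Testing (A.7) with $\tilde\rho$ and using (A.6) and (A.10), we obtain
$$\int(1+d)^{2\beta}G\lesssim N^2 . \tag{A.11}$$

*Step 5. Conclusion.* Up to a constant factor,
$$\|e\|_{m-\beta}^2=\int\!\!\int_{\mathbb R}|e'(x+t)-e'(x)|^2|t|^{-1-p}\,dt\,dx .$$
Use the symmetry between $x$ and $x+t$. The region $|t|\le1+\max(d(x),d(x+t))$ contributes at most $C\int(1+d)^{2\beta}G$. Its complement contributes at most $C\int|e'|^2(1+d)^{-p}$. Both are $\lesssim N^2$ by (A.10) and (A.11). ∎

**Proof of Proposition 2.2** We first prove (A.2). By density, we may assume that $\varphi$ is an odd trigonometric polynomial.

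*Step 1. Decomposition.* Let $\varphi_j$ be the part of $\varphi$ with frequencies $\pi n$, $2^j\le|n|<2^{j+1}$. Take $\zeta\in C_c^\infty(-1,1)$ whose integer translates sum to $1$. For $Q$ of level $j$, with length $r$ and midpoint $y$, put
$$\varphi_Q=\zeta\big((\cdot-y)/r\big)\varphi_j,\qquad \alpha_Q=r^{\sigma-\kappa-1}[\varphi_Q]_r .$$
Then $\varphi=\sum_Q\varphi_Q$, and $\varphi_Q$ is supported in $2Q$. Sobolev's inequality on the intervals $2Q$, together with the frequency restriction, gives $\sum_{|Q|=r}[\varphi_Q]_r^2\lesssim r^{-1}\|\varphi_j\|^2$. Since $\kappa+1=m-\frac12$, it follows that
$$\sum_Q\alpha_Q^2\lesssim\|\varphi\|_{m-\sigma}^2 .$$

Let $I$ range over the maximal dyadic intervals that are not rigid. Their parents are rigid, and so is every $Q$ not contained in any $I$. Put
$$\varphi^I=\sum_{Q\subset I}\varphi_Q,\qquad A_I^2=\sum_{Q\subset I}\alpha_Q^2 .$$
The function $\varphi^I$ is supported in $2I$. Because $\sigma<\kappa$, summing a geometric series over the levels gives
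$$\|\varphi^I\|_\infty+|I|\,\|(\varphi^I)'\|_\infty\lesssim|I|^{1+\kappa-\sigma}A_I .$$

Choose $c_I$ for which (A.4) fails on $I$. Choose $b_I\in C_c^\infty(4I)$ with $b_I=1$ on $2I$ and $[b_I]_{|I|}\lesssim1$. Split $\varphi^I=\psi^I+\theta^I$, where $\psi^I=\varphi^I(c_I)b_I$. Then $\theta^I(c_I)=0$, and therefore
$$[\psi^I]_{|I|}\lesssim|I|^{1+\kappa-\sigma}A_I,\qquad\int_{4I} V|\theta^I|^2\le\|(\theta^I)'\|_\infty^2|I|^{-2\kappa}\lesssim|I|^{-2\sigma}A_I^2 .$$

Let $\psi_j$ be the sum of the $\varphi_Q$ with $Q$ of level $j$ not contained in any $I$, and of the $\psi^I$ with $I$ of level $j+1$. Let $\theta_j$ be the sum of the $\theta^I$ with $I$ of level $j+1$. Each $\psi^I$ is attached to the midpoint of the parent of $I$.

Since $\varphi$ is odd, $V$ is even and $Y_j$ is symmetric, we may replace $\psi_j$ and $\theta_j$ by their odd parts. Then $\varphi=\sum_j(\psi_j+\theta_j)$ is a finite sum, and each nonzero pair satisfies the hypotheses of Lemma A.3. By bounded overlap at each level, the corresponding numbers $N_j$ satisfy
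$$\sum_j2^{-2j\sigma}N_j^2\lesssim\sum_Q\alpha_Q^2\lesssim\|\varphi\|_{m-\sigma}^2 . \tag{A.12}$$

*Step 2. Summation.* With $v_j=(\Lambda+zV)^{-1}zV(\psi_j+\theta_j)$ we have
$$(\Lambda+zV)^{-1}\Lambda\varphi=\varphi-\sum_jv_j .$$
Choose $0<\epsilon<\min(\sigma,\kappa-\sigma)$. For $i\le j$, Lemma A.3 with $\beta=\sigma\mp\epsilon$ gives
$$|\langle v_i,v_j\rangle_{m-\sigma}|\le\|v_i\|_{m-\sigma+\epsilon}\|v_j\|_{m-\sigma-\epsilon}\lesssim2^{-\epsilon(j-i)}\,(2^{-i\sigma}N_i)(2^{-j\sigma}N_j).$$
Summing over $i$ and $j$ and using (A.12) proves (A.2).

*Step 3. Duality and general weights.* With respect to the inner product of $\mathcal X_m$, the adjoint of $(\Lambda+zV)^{-1}\Lambda$ is $(\Lambda+\bar zV)^{-1}\Lambda$, and the dual of $\mathcal X_{m-\sigma}$ is $\mathcal X_{m+\sigma}=\mathcal X_2$. Thus (A.2) implies
$$\|e\|_2\le C\|e+z\Lambda^{-1}Ve\|_2\qquad(e\in\mathcal X_2),$$
with $C$ independent of $V$ and $z$.

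The operator $\Lambda^{-1}$ maps $\mathcal X$ continuously into $\mathcal X_2$. By mollification and dominated convergence, the inequality therefore extends to every bounded, measurable, even, $2$-periodic $V\ge0$. Taking $zV=\lambda w^2$ and $e=L^{-2}f$ gives $\|f\|\le C\|(I+\lambda M)f\|$ for all $f\in\mathcal X$. Since $M$ is compact, $I+\lambda M$ is invertible, and the proposition follows. ∎
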